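# THE COMPLEXITY OF COMPUTING MINIMAL POINTS UNDER VARIABLE ORDERING STRUCTURES WITH AN UNKNOWN REGULAR PREFERENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how often a variable domination structure on $\mathbb R^m$ must be consulted in order to find an $\varepsilon$-minimal point of a compact convex set. The domination sets are assumed to give partial information on an unknown regular local preference, for instance on the gradient of a smooth, strongly convex value function. They need not vary continuously or lie in a common pointed cone. For fixed $m$ and a fixed, sufficiently large regularity constant, the worst-case number of queries is $\Theta(\log^{m-1}(1/\varepsilon))$. The lower bound holds for randomized algorithms and also excludes any bound polynomial in $m$ and $\log(1/\varepsilon)$. In the same class of problems, every descent method may need $\Omega(1/\varepsilon)$ steps for $m=3$, and computing an $\varepsilon$-nondominated point requires $\Omega(\varepsilon^{-(m-1)})$ queries.

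*2020 Mathematics Subject Classification.* 90C29, 90C33, 90C60, 68Q17.

*Key words and phrases.* Vector optimization, variable domination structure, scalarization, query complexity, bisection.

## 1. Introduction

Let $A\subset\mathbb R^m$ be the set of attainable values of $m$ criteria. A variable domination structure is a set-valued map $K:\mathbb R^m\rightrightarrows\mathbb R^m$, where $-K(y)$ consists of the changes that a decision maker accepts at $y$. A point $y\in A$ is minimal if $A\cap(y-K(y))=\{y\}$. Domination structures go back to Yu [15]; see [5] for the theory and its applications.

Bouza and Tammer [3] studied minimal points through the functional

$$\psi(y,r)=\inf\{t\in\mathbb R:\ y+tr\in A+K(y)\}\tag{1.1}$$

and derived a descent algorithm from it. Their convergence theorem assumes that $K$ is continuous and that all the cones $K(y)$ lie in one closed, convex, pointed cone. It gives no bound on the number of steps. Related descent methods can be found in [1, 2].

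A basic reason for the cones to vary is that they record partial information on a preference. Suppose that the decision maker minimizes a value function $\varphi$ which nobody can write down, and can name at each $y$ only some of the acceptable trade-offs. Then

$$K(y)\subset\{k\in\mathbb R^m:\ \langle g(y),k\rangle\ge0\}\qquad\text{for all }y\in A,\tag{1.2}$$

with $g=\nabla\varphi$. In the local consumer theory of John [11], which motivates [3], the map $g$ need not be a gradient. The common cone hypothesis implies (1.2) with a constant $g$.

Two extreme cases are classical. If $g$ is constant, each reply cuts the set of possible weight vectors; see [8, 16] and Remark 4.3. If equality holds in (1.2), the replies reveal the direction of the gradient, as in [7], and for convex $\varphi$ each reply cuts $A$; see [12]. Between these cases neither argument applies. A single acceptable trade-off excludes no half of $A$, and the candidates for $g$ form an infinite-dimensional set. General fixed point methods do not give logarithmic bounds either: for Lipschitz maps their cost grows like a power of the inverse accuracy [10].

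In this paper we settle the intermediate case for compact convex $A$ when the unknown map $g$ is regular (Definition 2.3). Under natural normalizations, this covers all strongly monotone Lipschitz maps. If $A$ is a polytope or a smooth body, it also covers almost all small constant perturbations of any $C^1$ map. The results are the following.

- For fixed $m$ and a fixed regularity constant, $O(\log^{m-1}(1/\varepsilon))$ scalar problems of type (1.1) suffice to find an $\varepsilon$-minimal point. Only (1.2) is required of $K$ (Theorem 4.1).
- The exponent $m-1$ is optimal for every $m\ge2$. This holds even for randomized algorithms, continuous pointed cones containing $\mathbb R^m_+$, and value functions of condition number at most $3$. For such instances, accuracy $2^{-O(m^2)}$ already requires $2^{m-1}$ queries (Theorem 5.1).
- Descent cannot attain the logarithmic bound. On an instance of this kind with $m=3$, every sequence of improving steps from a given point needs $\Omega(1/\varepsilon)$ steps (Proposition 5.5).
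- Corresponding results for nondominated points are asked for in [3]. For these points $\Omega(\varepsilon^{-(m-1)})$ queries are necessary (Proposition 5.6).

The bounds count queries, and the constant in the upper bound is very large.

Nested bisection is familiar from the computation of Tarski fixed points, and the planar lower bound of Etessami, Papadimitriou, Rubinstein and Yannakakis [6] is a model for ours. There, the restriction of a problem to a hyperplane is a problem of the same kind. This fails in our setting, because a reply may be transversal to the hyperplane. Our substitute is Lemma 3.2. If two candidate preferences explain all the replies and have distant solutions, then a variable convex combination of them is tangent to a hyperplane and defines a problem with one variable less. Our lower bound contrasts with the polynomial query bound of Chen, Li and Yannakakis [4] for contractions in the maximum norm, where the decreasing function is known up to a translation.

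Section 2 introduces the solution concepts and the hypotheses. Section 3 develops the bisection method, which is applied to minimal points in Section 4. The lower bounds are proved in Section 5.

Throughout, $m\ge2$, $\|\cdot\|$ is the Euclidean norm or the associated operator norm, and $B[c,R]$ is the closed ball with center $c$ and radius $R$. The metric projection onto $A$ is $P_A$, and logarithms are to base $2$. A $\delta$-net of a set is a finite subset that comes within distance $\delta$ of each of its points. Nets are chosen of minimal cardinality. We call $K$ continuous if it is Berge lower semi-continuous and has a closed graph, as in [3].

## 2. Solution concepts and regular preferences

We fix a unit vector $r\in\mathbb R^m$ and a nonempty compact convex set $A\subset\mathbb R^m$. The following approximate solutions are of the type studied in [14].

**Definition 2.1.** Let $\varepsilon>0$. A point $y\in A$ is **$\varepsilon$-minimal** if there is no $z\in A$ with

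$$y-z-\varepsilon r\in K(y).\tag{2.1}$$

It is **$\varepsilon$-nondominated** if there is no $z\in A$ with $y-z-\varepsilon r\in K(z)$.

If $K(y)$ is a closed convex cone containing $r$, then $y$ is $\varepsilon$-minimal exactly when $\psi(y,r)>-\varepsilon$.

An algorithm knows $A$, $r$ and $\varepsilon$. It learns about $K$ only through queries, and it has no access to $g$.

**Definition 2.2.** An **improvement query** at $y\in A$ either reports that $y$ is $\varepsilon$-minimal or returns some $z\in A$ satisfying (2.1). A **cone query** at $y\in\mathbb R^m$ returns the whole set $K(y)$.

The upper bound uses only improvement queries, while the lower bounds allow cone queries.

A map $g:A\to\mathbb R^m$ satisfying (1.2) is called a **comparative function** of $K$. Its positive multiples are comparative functions as well. We use the normal map of Robinson [13],

$$N_g(x):=g(P_Ax)+x-P_Ax,\qquad x\in\mathbb R^m.$$

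If $N_g(x)=0$, then $y=P_Ax$ satisfies $\langle g(y),z-y\rangle\ge0$ for all $z\in A$. So $y$ is an optimal choice for the preference $g$.

**Definition 2.3.** Let $\kappa\ge1$. The pair $(A,g)$ is **$\kappa$-regular** if:

(R1) $A\subset B[0,\kappa]$, the map $g$ is $\kappa$-Lipschitz, and $\|g(y)\|\le\kappa$ and $\langle g(y),r\rangle\ge1/\kappa$ on $A$.

(R2) There are a zero $x^*$ of $N_g$ and an invertible matrix $J$ with $\|J\|,\|J^{-1}\|\le\kappa$ such that $\mathrm{id}-JN_g$ is $(1-1/\kappa)$-Lipschitz on $B[x^*,1/\kappa]$.

Roughly speaking, (R2) asks for one nondegenerate optimal choice. We give two sufficient conditions.

**Proposition 2.4.** (i) *Let $0<\sigma\le L$ and $A\subset B[0,L]$. Suppose that $g$ is $L$-Lipschitz and that, for $y,y'\in A$,*

$$\|g(y)\|\le L,\qquad\langle g(y),r\rangle\ge\sigma,\qquad\langle g(y)-g(y'),y-y'\rangle\ge\sigma\|y-y'\|^2.$$

*Then $(A,\sigma L^{-2}g)$ is $\kappa$-regular, where $\kappa$ depends only on $\sigma$ and $L$.*

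(ii) *Let $A$ be a polytope or a convex body with $C^2$ boundary. Let $g$ be $C^1$ near $A$, with $\langle g,r\rangle>0$ on $A$. Then, for almost every sufficiently small $p\in\mathbb R^m$, the pair $(A,g+p)$ is $\kappa$-regular for some $\kappa$.*

*Proof.* (i) Put $\gamma=\sigma/L^2$. The map $\mathrm{id}-N_{\gamma g}=(\mathrm{id}-\gamma g)\circ P_A$ has Lipschitz constant at most $(1-\sigma^2/L^2)^{1/2}$. It therefore has a fixed point, and (R2) holds with $J=I$. Condition (R1) is clear.

(ii) The projection $P_A$, and hence $N_g$, is $C^1$ outside a closed null set $S$. Since $N_g$ is Lipschitz, $N_g(S)$ is a null set. By Sard's theorem, for almost every $p$ the vector $-p$ is neither in $N_g(S)$ nor a critical value of $N_g$.

The map $\mathrm{id}-N_{g+p}$ is continuous and bounded. By Brouwer's theorem, $N_{g+p}=N_g+p$ has a zero $x^*$. For $J=DN_g(x^*)^{-1}$, the map $\mathrm{id}-JN_{g+p}$ is $\frac12$-Lipschitz near $x^*$. So (R1) and (R2) hold for small $p$ and large $\kappa$. □

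All our lower bounds use instances of the following kind, in which the decision maker adds one trade-off to the Pareto cone.

**Example 2.5.** Let $r=(1,\dots,1)/\sqrt m$ and $d=m-1$. Identify $r^\perp$ isometrically with $\mathbb R^d$, and let $A\subset r^\perp\cap B[0,\sqrt m]$. Let $f\in C^\infty(\mathbb R^d)$ satisfy

$$\tfrac12I\preceq\nabla^2f\preceq\tfrac32I,\qquad\|\nabla f\|<2\sqrt m\ \text{ on }A.\tag{2.2}$$

On $A$, the value function $\varphi(u+tr)=f(u)+2mt+t^2/2$ has the gradient

$$g(u)=\nabla f(u)+2mr\in\operatorname{int}\mathbb R^m_+.$$

Since $\mathrm{id}-g$ is $\frac12$-Lipschitz, the pair $(A,g)$ is $4m$-regular with $J=I$.

Let $k:A\to\mathbb R^m$ be continuous with $\langle g,k\rangle>0$ on $A$, and put

$$K(y):=\mathbb R^m_++\mathbb R_+k(P_Ay).$$

These cones are polyhedral and have nonempty interior. As $g(P_Ay)$ is positive on their generators, they are pointed and (1.2) holds. Lower semi-continuity is clear. The graph is closed: if $y_n\to y$ and $p_n+\alpha_nk(P_Ay_n)$ converges, with $p_n\in\mathbb R^m_+$ and $\alpha_n\ge0$, then pairing with $g(P_Ay_n)$ shows that $\{\alpha_n\}$ is bounded.

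We call $(A,K)$ a **trade-off instance**.

## 3. A bisection method with one-sided information

In this section we fix $\eta>0$ and consider an auxiliary problem. A **probe** at $x\in\mathbb R^m$ is answered by an arbitrary vector $v\in\mathbb R^m$ with $\|v\|\le1$. A map $N$ is **compatible** with a collection of probes if

$$\langle N(x),v\rangle\ge\eta$$

for each of them. Our aim is to choose few probes in such a way that, whatever the answers are, no map of a given class is compatible.

**3.1. Reduction to a hyperplane.** We begin with the class of maps.

**Definition 3.1.** Let $E\subset\mathbb R^m$ be an affine subspace with direction space $E_0$, and let $c\in E$, $R>0$ and $\mu\in(0,1]$. We denote by $\mathcal N(E,c,R,\mu)$ the set of maps $N:E\cap B[c,R]\to E_0$ such that $\mathrm{id}-N$ is $(1-\mu)$-Lipschitz and $\|N(c)\|\le\mu R/4$.

This set is convex, and its elements satisfy

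$$\mu\|x-x'\|\le\|N(x)-N(x')\|\le2\|x-x'\|.\tag{3.1}$$

The contraction $\mathrm{id}-N$ maps $E\cap B[c,R/4]$ into itself. Hence $N$ has a unique zero $z(N)$, and $z(N)\in B[c,R/4]$.

Suppose that $\dim E\ge1$. Given $\theta\in(0,1]$, put

$$\rho:=\frac{\mu^2\theta R}{48},\qquad\delta:=\frac{\mu^3\theta}{1152},\qquad\text{so that}\quad\delta R=\frac{\mu\rho}{24}.\tag{3.2}$$

Let $\mathcal P$ be a $\delta R$-net of $E\cap B[c,R/4]$ and $\mathcal S$ a $\delta$-net of the unit sphere of $E_0$. Each has at most $(3/\delta)^{\dim E}$ elements. For $p\in\mathcal P$ and $n\in\mathcal S$, write

$$E_{p,n}:=\{x\in E:\ \langle x-p,n\rangle=0\}.$$

Note that $B[p,\rho]\subset B[c,R]$.

**Lemma 3.2.** *Let $N_1,N_2\in\mathcal N(E,c,R,\mu)$ satisfy $\|z(N_1)-z(N_2)\|>\theta R$. Then there are $p\in\mathcal P$, $n\in\mathcal S$ and a function $\lambda:E_{p,n}\cap B[p,\rho]\to[0,1]$ such that*

$$H:=\lambda N_1+(1-\lambda)N_2\in\mathcal N(E_{p,n},p,\rho,\mu/2).$$

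*Proof.* Let $w$ be the zero of $(N_1+N_2)/2$, and put $q:=N_1(w)=-N_2(w)$. One of the points $z(N_1)$, $z(N_2)$ is at distance at least $\theta R/2$ from $w$, and both are at distance at most $R/2$. By (3.1),

$$\frac{24\rho}{\mu}=\frac{\mu\theta R}{2}\le\|q\|\le R.\tag{3.3}$$

Choose $p\in\mathcal P$ and $n\in\mathcal S$ with $\|p-w\|\le\delta R$ and $\big\|n-q/\|q\|\big\|\le\delta$. Let $D:=E_{p,n}\cap B[p,\rho]$, and let $\Pi$ be the orthogonal projection onto $n^\perp$.

First we estimate the tangential components. Since $\|\Pi q\|\le\delta\|q\|\le\delta R$, we have for $i=1,2$ and $x\in D$

$$\|\Pi N_i(p)\|\le3\delta R=\frac{\mu\rho}{8},\qquad\|\Pi N_i(x)\|\le3\rho.\tag{3.4}$$

Now consider the normal components $a_1:=\langle N_1,n\rangle$ and $a_2:=-\langle N_2,n\rangle$. They are $2$-Lipschitz, and $\|x-w\|\le2\rho$ on $D$. So, by (3.3),

$$a_i(x)\ge(1-\delta)\|q\|-4\rho\ge\|q\|/2\qquad(x\in D).$$

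Define $\lambda:=a_2/(a_1+a_2)$. Then $\langle H,n\rangle=0$, that is, $H=\Pi H$. For $x,x'\in D$,

$$\lambda(x)-\lambda(x')=\frac{[a_2(x)-a_2(x')]a_1(x')-[a_1(x)-a_1(x')]a_2(x')}{[a_1(x)+a_2(x)][a_1(x')+a_2(x')]},$$

and therefore $|\lambda(x)-\lambda(x')|\le2\|x-x'\|/\|q\|$.

Put $e_i:=N_i(x)-N_i(x')-(x-x')$. As $\Pi(x-x')=x-x'$, we get

$$H(x)-H(x')-(x-x')=\Pi\big[\lambda(x)e_1+(1-\lambda(x))e_2\big]+[\lambda(x)-\lambda(x')]\,\Pi[N_1(x')-N_2(x')].$$

The first term has norm at most $(1-\mu)\|x-x'\|$. By (3.3) and (3.4), the second has norm at most

$$\frac{12\rho}{\|q\|}\|x-x'\|\le\frac\mu2\|x-x'\|.$$

Hence $\mathrm{id}-H$ is $(1-\mu/2)$-Lipschitz. Finally, (3.4) gives $\|H(p)\|\le(\mu/2)\rho/4$. □

Every probe in $D$ with which $N_1$ and $N_2$ are compatible is one with which $H$ is compatible. No relation between the answers and the hyperplane is needed for this.

**3.2. The recursive procedure.** The following two procedures call each other.

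**Algorithm 1**

SEPARATE$(E,c,R,\mu,\theta)$, for $\dim E\ge1$: with the data (3.2), run REFUTE$(E_{p,n},p,\rho,\mu/2)$ for every $(p,n)\in\mathcal P\times\mathcal S$.

REFUTE$(E,c,R,\mu)$:

*Initial Step.* Put $c_0=c$, $R_0=R$ and $j=0$.

*Iterative Step.*

- If $\dim E=0$ or $R_j<\eta$, probe $c_j$ and EXIT.
- Run SEPARATE$(E,c_j,R_j,\mu,\mu/16)$. If no element of $\mathcal N(E,c_j,R_j,\mu)$ is compatible with the probes of this call, EXIT.
- Otherwise, let $c_{j+1}$ be the zero of a compatible element. Put $R_{j+1}=R_j/2$ and increase $j$ by one.

**Proposition 3.3.** *Let $d=\dim E$ and $\tau\ge2+\max\{0,\log(R/\eta)\}$. Both procedures probe only points of $E\cap B[c,R]$, and for arbitrary answers the following holds.*

(i) *REFUTE makes at most $C(d,\mu)\tau^d$ probes. No element of $\mathcal N(E,c,R,\mu)$ is compatible with them.*

(ii) *If $d\ge1$, SEPARATE makes at most $C(d,\mu,\theta)\tau^{d-1}$ probes. Any two elements of $\mathcal N(E,c,R,\mu)$ compatible with them have zeros at distance at most $\theta R$.*

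*Proof.* We use induction on $d$. If $d=0$, the class contains only the zero map, which is incompatible with any probe.

Let $d\ge1$ and assume (i) in dimension $d-1$. SEPARATE makes at most $(3/\delta)^{2d}$ calls in dimension $d-1$, on balls contained in $B[c,R]$. This gives the count in (ii). If two compatible maps had zeros more than $\theta R$ apart, the map $H$ of Lemma 3.2 would be compatible with the probes of one of these calls. This contradicts the induction hypothesis, so (ii) holds.

We turn to (i). Since $\|c_{j+1}-c_j\|\le R_j/4$, the balls $B[c_j,R_j]$ are nested. There are at most $\tau-1$ calls of SEPARATE and at most one further probe, which gives the count.

Suppose that $N\in\mathcal N(E,c,R,\mu)$ is compatible with all the probes. We claim that its restriction belongs to $\mathcal N(E,c_j,R_j,\mu)$ at every stage. If this holds at stage $j$, the second EXIT cannot occur there. By (ii), $\|z(N)-c_{j+1}\|\le\mu R_j/16$. Then (3.1) yields

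$$\|N(c_{j+1})\|\le\mu R_j/8=\mu R_{j+1}/4,$$

which proves the claim. So the procedure ends by probing a point $c_j$ with $\|N(c_j)\|\le R_j/4<\eta$. This contradicts compatibility. □

**Remark 3.4.** Choosing $c_{j+1}$ is a finite-dimensional convex problem. Let $x_i$ run over $c_j$ and the probed points. The conditions on the values $N(x_i)$ are finitely many convex constraints. By Kirszbraun's extension theorem for Lipschitz maps, every solution extends to an element of the class. By the same theorem, one may then take for $c_{j+1}$ any $z\in E$ with

$$\|x_i-N(x_i)-z\|\le(1-\mu)\|x_i-z\|\quad\text{for all }i.$$

These inequalities describe a nonempty intersection of balls.

## 4. An algorithm for computing minimal points

Applied to the normal map, REFUTE would give the exponent $m$. We save one logarithm because the replies cannot distinguish $g$ from a slightly larger multiple of $g$, while the two normal maps have different zeros. So it is enough to run SEPARATE.

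Given $\kappa$ and $\varepsilon$, put

$$\mu=R=\frac1{2\kappa},\qquad s=\frac1{96\kappa^5},\qquad\eta=\frac{\varepsilon}{2\kappa^3}.$$

**Algorithm 2**

*Initial Step.* Choose an $s$-net $\mathcal C$ of $B[0,2\kappa]$ and an $s$-net $\mathcal J$ of the compact set $\{J:\ \|J\|,\|J^{-1}\|\le\kappa\}$.

*Iterative Step.* For each $(c,\hat J)\in\mathcal C\times\mathcal J$, run SEPARATE$(\mathbb R^m,c,R,\mu,s)$. Answer a probe at $x$ as follows.

- Make an improvement query at $y=P_Ax$. If $y$ is $\varepsilon$-minimal, output $y$ and STOP.
- Otherwise the query returns a point $z$. Answer with $v=(\hat J^{-1})^T(y-z)/(2\kappa^2)$.

**Theorem 4.1.** *Let $0<\varepsilon\le1/2$, and let $K$ be any set-valued map that has a comparative function $g$ for which $(A,g)$ is $\kappa$-regular. Then Algorithm 2 outputs an $\varepsilon$-minimal point of $A$ after at most*

$$C(m,\kappa)\log^{m-1}(1/\varepsilon)$$

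*improvement queries.*

*Proof.* All answers satisfy $\|v\|\le1$, and the sizes of the nets depend only on $m$ and $\kappa$. The count therefore follows from Proposition 3.3(ii), with $\tau=2+\log(\kappa^2/\varepsilon)$.

Suppose that the algorithm completes all its calls without an output. Let $x^*$ and $J$ be as in (R2), and put $y^*=P_Ax^*$. Consider a call with $\|c-x^*\|\le s$ and $\|\hat J-J\|\le s$. For $t\in\{0,s\}$, define

$$M_t:=N_{(1+t)g},\qquad x_t:=y^*-(1+t)g(y^*).$$

The vector $-g(y^*)=x^*-y^*$ is normal to $A$ at $y^*$. Hence $P_Ax_t=y^*$ and $M_t(x_t)=0$. Moreover, $M_t$ is $3\kappa$-Lipschitz, because $P_A$ and $\mathrm{id}-P_A$ are nonexpansive.

We check that $\hat JM_t\in\mathcal N(\mathbb R^m,c,R,\mu)$. We have $B[c,R]\subset B[x^*,1/\kappa]$ and

$$\mathrm{id}-\hat JM_t=(\mathrm{id}-JN_g)-tJ(g\circ P_A)+(J-\hat J)M_t.$$

On $B[c,R]$, this map has Lipschitz constant at most $1-1/\kappa+\kappa^2s+3\kappa s\le1-\mu$. Also $\|c-x_t\|\le2\kappa s\le R$, so

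$$\|\hat JM_t(c)\|\le6\kappa^3s=\mu R/4.$$

Next, both maps are compatible with the probes of the call. Indeed, (1.2) and (2.1) give

$$\langle g(y),y-z\rangle\ge\varepsilon\langle g(y),r\rangle\ge\varepsilon/\kappa,$$

and $\langle x-y,y-z\rangle\ge0$ because $y=P_Ax$. Thus

$$\langle\hat JM_t(x),v\rangle=\frac{(1+t)\langle g(y),y-z\rangle+\langle x-y,y-z\rangle}{2\kappa^2}\ge\eta.$$

Proposition 3.3(ii) now gives $\|x_s-x_0\|\le sR$. But $\|x_s-x_0\|=s\|g(y^*)\|\ge s/\kappa=2sR$, a contradiction. □

**Remark 4.2.** The constant $\kappa$ need not be known. Let $\kappa_1\ge1$ satisfy $A\subset B[0,\kappa_1]$. Run the algorithm for the constants $j\kappa_1$, $j=1,2,\dots$, in parallel, giving the $j$-th run a fraction $2^{-j}$ of the queries. This changes only the constant in the bound.

**Remark 4.3.** If $g$ is constant, as under the common cone hypothesis, (R1) alone gives a better bound by a standard cutting plane argument; compare [8, 16]. Keep a convex set $W$ of weights, initially $B[0,2\kappa]$. Query a minimizer $y$ of $\langle w,\cdot\rangle$ over $A$, where $w$ is the centroid of $W$. After a reply $z$, intersect $W$ with $\{w':\langle w',y-z\rangle\ge0\}$. The ball $B[g,\varepsilon/(2\kappa^2)]$ is retained, and at least the fraction $1/e$ of the volume is removed [9]. So $O(m\log(\kappa/\varepsilon))$ queries suffice.

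## 5. Lower bounds

We use the notation of Example 2.5. In particular, $d=m-1$. Since $K(y)=K(P_Ay)$ in a trade-off instance, all queries may be assumed to lie in $A$.

**5.1. Arbitrary algorithms.** We now show that the exponent in Theorem 4.1 cannot be lowered.

**Theorem 5.1.** *There is an absolute constant $C_0$ with the following property. Let $m,\ell\ge2$ be integers, let $A=[-1,1]^{m-1}$, and suppose that*

$$\log(1/\varepsilon)\ge C_0(m\ell+m^2\log\ell).$$

*For every randomized algorithm making fewer than $\ell^{m-1}$ cone queries, there is a trade-off instance $(A,K)$ on which it outputs an $\varepsilon$-minimal point with probability at most $1/3$.*

We construct a random instance in which information on the coordinate $u_i$ is given only when $u_1,\dots,u_{i-1}$ are almost optimal. Their optimal values depend randomly on $u_i,\dots,u_d$, so they have to be found again at each stage of a search for $u_i$.

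Fix two $C^\infty$ functions $b$ and $\chi$ on $\mathbb R$. The function $b$ is nonnegative, vanishes outside $(-1,1)$, is at least $1/2$ on $[-1/2,1/2]$, and satisfies $\sum_{\nu\in\mathbb Z}b(t-\nu)=1$. The function $\chi$ satisfies $\chi(t)=t$ on $[-1,1]$, $0\le\chi'\le1$, and $\chi'=0$ outside $[-2,2]$. With a small absolute constant $c_0>0$, put

$$T=\ell^d,\qquad\alpha=\frac{c_0}{d^2},\qquad\Lambda=\frac{2^{d+6}\,d\,3^\ell\,T}{\alpha},\qquad h_i=\Lambda^{i-d},\qquad\eta_i=8Th_{i-1}.$$

Then $\eta_i\le h_i\le1$ for $1\le i\le d$. If $C_0$ is large enough, the hypothesis of the theorem implies

$$\varepsilon\le\Lambda^{-d}/4\le\eta_1/(32m).\tag{5.1}$$

For $1\le i\le d$ and $\nu=(\nu_{i+1},\dots,\nu_d)\in\mathbb Z^{d-i}$, let $\xi_{i,\nu}$ be independent random variables, uniform on $[-1,1]$. Here $\mathbb Z^0$ has one element. Define

$$a_i(u):=\alpha h_i\sum_\nu\xi_{i,\nu}\prod_{j>i}b(u_j/h_i-\nu_j),\qquad w_i(u):=u_i-a_i(u),$$

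$$f(u):=\tfrac12\|u\|^2-\sum_{i=1}^da_i(u)\,h_i\,\chi(u_i/h_i).$$

The trade-off is defined by

$$s_i:=\operatorname{sgn}(w_i)\min\big\{1,\max\{0,\,2|w_i|/\eta_i-1\}\big\},\qquad v_i:=s_i\prod_{j<i}(1-|s_j|),$$

$$k(u):=v(u)+\frac{\eta_1}{16m}\big(1-2\|v(u)\|_1\big)r.$$

We call $u$ an **$i$-hit** if $|w_j(u)|<\eta_j$ for all $j\le i$. Every point is a $0$-hit.

**Lemma 5.2.** *For all values of the variables $\xi_{i,\nu}$, the functions $f$ and $k$ define a trade-off instance. Every $\varepsilon$-minimal point of this instance is a $d$-hit.*

*Proof.* The products in the definition of $a_i$ form a partition of unity, and the sums of the absolute values of their derivatives factorize over the coordinates. So, with an absolute constant $C$,

$$|a_i|\le\alpha h_i,\qquad|\partial_ja_i|\le C\alpha,\qquad|\partial_j\partial_la_i|\le C\alpha/h_i.$$

Every entry of $\nabla^2f-I$ is therefore $O(d\alpha)$. We choose $c_0$ so that

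$$\|\nabla^2f-I\|\le\tfrac12,\qquad|a_i|\le h_i/2,\qquad|\partial_ja_i|\le\frac1{2d}.\tag{5.2}$$

We have

$$\partial_if=\big[u_i-a_i\chi'(u_i/h_i)\big]-\sum_{j<i}(\partial_ia_j)\,h_j\,\chi(u_j/h_j).$$

The sum has modulus at most $h_{i-1}\le\eta_i/8$. In particular, $|\partial_if|<2$ on $A$, and (2.2) holds.

If $|u_i|\le h_i$, the bracket equals $w_i$. Otherwise it has the sign of $w_i$ and modulus at least $h_i/2\ge\eta_i/2$. Since $v_i\ne0$ requires $|w_i|>\eta_i/2$, we obtain $v_i\,\partial_if\ge|v_i|\eta_1/4$. Hence

$$\langle g,k\rangle\ge\frac{\eta_1}4\|v\|_1+\frac{\eta_1}8(1-2\|v\|_1)=\frac{\eta_1}8>0.$$

This proves the first assertion.

Suppose that $u\in A$ is not a $d$-hit. Then $\|v(u)\|_1=1-\prod_j(1-|s_j(u)|)=1$. The point $z=u-v(u)/2$ lies in $A$, because $v_i>0$ implies $u_i>-1/2$ and $v_i<0$ implies $u_i<1/2$. By (5.1),

$$u-z-\varepsilon r=\tfrac12k(u)+\Big(\frac{\eta_1}{32m}-\varepsilon\Big)r\in K(u).$$

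So $u$ is not $\varepsilon$-minimal. □

Now we follow a deterministic algorithm on the random instance. We count its output as a last query, so that there are at most $T$ queries. We give it the vector $v(u)$, which determines $K(u)$.

Let $\nu^i(u)\in\mathbb Z^{d-i}$ be obtained by rounding $(u_{i+1},\dots,u_d)/h_i$ to nearest integers, with a fixed rule for ties. Put

$$S_i(u):=\{\nu:\ \|\nu-\nu^i(u)\|_\infty\le1\}.$$

The value $a_i(u)$ involves only the variables $\xi_{i,\nu}$ with $\nu\in S_i(u)$, and the coefficient of $\xi_{i,\nu^i(u)}$ is at least $2^{-d}\alpha h_i$. So, for fixed $u$ and conditionally on all the other variables,

$$\Pr\big(|w_i(u)|\le2\eta_i\big)\le\frac{2^{d+1}\eta_i}{\alpha h_i}=\frac{3^{-\ell}}{4d}=:\pi.\tag{5.3}$$

For the analysis we keep lists $L_0,\dots,L_d$ of queries and sets $U_i\subset\mathbb Z^{d-i}$, all initially empty. A new query $u$ is appended to $L_0$. Then, for $i=1,\dots,d$, at most one of the following rules is applied.

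(a) If $\nu^i(u)\in U_i$, add $S_i(u)$ to $U_i$.

(b) If $\nu^i(u)\notin U_i$ and $u$ has just been appended to $L_{i-1}$, then $u$ is **tested at level $i$**. The outcome is $+1$ if $w_i(u)>2\eta_i$, it is $-1$ if $w_i(u)<-2\eta_i$, and it is $0$ otherwise. If it is $0$, append $u$ to $L_i$ and add $S_i(u)$ to $U_i$.

We call $u$ **exposed at level $i$** if one of these rules added $S_i(u)$ to $U_i$ when $u$ was processed. Every query is exposed at level $0$.

**Lemma 5.3.** (i) *If $u$ is exposed at level $i$, there is $c\in L_i$, queried no later than $u$, with $|u_j-c_j|\le2Th_i$ for all $j>i$.*

(ii) *Let $u$ be exposed at level $i-1$, and let $c\in L_{i-1}$ be as in* (i). *Then either $u$ is exposed at level $i$, or $c$ was tested at level $i$ with a nonzero outcome and $s_i(u)$ equals this outcome.*

(iii) *Every query which is an $i$-hit is exposed at level $i$.*

*Proof.* (i) For $i=0$, take $c=u$. If $u$ is exposed by rule (a), then $\nu^i(u)\in S_i(u')$ for an earlier exposed query $u'$. Hence $|u_j-u'_j|\le2h_i$ for $j>i$. After fewer than $T$ such steps we reach an element of $L_i$.

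(ii) We have $|u_j-c_j|\le\eta_i/4<h_i$ for $j\ge i$. It follows that $\nu^i(u)\in S_i(c)$ and, by (5.2), that $|w_i(u)-w_i(c)|\le\eta_i/2$. If $c$ is exposed at level $i$, then so is $u$: either it is the query $c$, or rule (a) applies to it. Otherwise $c$ was tested with an outcome $\omega\in\{-1,1\}$. Then $\omega w_i(u)>\eta_i$, and $s_i(u)=\omega$.

(iii) This follows from (ii) by induction, since $|s_i(u)|<1$ at an $i$-hit. □

*Proof of Theorem 5.1.* By averaging over the random choices of the algorithm, it suffices to show that a deterministic algorithm queries a $d$-hit with probability at most $1/3$.

Fix $i\in\{1,\dots,d\}$ and condition on all $\xi_{j,\nu}$ with $j\ne i$. The lists $L_0,\dots,L_{i-1}$ are then determined by the queries. The vector $v(u)$ depends on the variables of level $i$ only if $u$ is an $(i-1)$-hit, and then only through $s_i(u)$.

By Lemma 5.3, the run can therefore be simulated from the outcomes of the tests at level $i$, reading $\xi_{i,\nu}$ only when $\nu$ enters $U_i$. Namely, for an $(i-1)$-hit $u$, we compute $s_i(u)$ if $u$ is exposed at level $i$. If it is not, we use the outcome of the first $c\in L_{i-1}$ that satisfies Lemma 5.3(i) at level $i-1$.

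Let $n\ge1$ and fix a word $\omega\in\{-1,0,1\}^{\ell n}$. Perform this simulation with the successive outcomes taken from $\omega$, whether they are correct or not. Stop if a further letter is needed or if the algorithm is undefined on the simulated replies.

When a point $u$ is tested in the simulation, it is determined by the variables already read, and $\xi_{i,\nu^i(u)}$ is not among them. By (5.3), a letter $0$ is correct with conditional probability at most $\pi$. After a letter $0$, all the variables entering $w_i(u)$ are read. Consequently, the probability that at least $n$ letters $0$ are used and that the first $n$ are correct is at most $\pi^n$.

Suppose that the true run ends with $|L_i|=n$ and $|L_{i-1}|\le\ell n$. It then contains at most $\ell n$ tests at level $i$. So it coincides with the simulation for some word $\omega$, and this simulation uses $n$ correct letters $0$. Summing over $\omega$ and $n$, we obtain

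$$\Pr\big(L_i\ne\emptyset\ \text{ and }\ |L_{i-1}|\le\ell|L_i|\big)\le\sum_{n\ge1}(3^\ell\pi)^n=\frac1{4d-1}\le\frac1{3d}.$$

Thus, with probability at least $2/3$, every nonempty $L_i$ with $i\ge1$ satisfies $|L_{i-1}|>\ell|L_i|$. In that case $L_d$ is empty, since otherwise $|L_0|>\ell^d=T$. By Lemma 5.3, no query is a $d$-hit. By Lemma 5.2, the output is not $\varepsilon$-minimal. □

**Corollary 5.4.** *Fix $m\ge2$ and $\kappa\ge4m$, and consider the instances that have a comparative function $g$ with $(A,g)$ $\kappa$-regular. As $\varepsilon\to0$, the worst-case number of queries needed to find an $\varepsilon$-minimal point is*

$$\Theta\big(\log^{m-1}(1/\varepsilon)\big).$$

*This holds for both kinds of queries, and for deterministic algorithms as well as randomized ones with success probability at least $1/2$. Moreover, no such algorithm solves all trade-off instances with a number of queries polynomial in $m$ and $\log(1/\varepsilon)$.*

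*Proof.* A cone query suffices to answer an improvement query. For the first assertion, combine Theorem 4.1 with Theorem 5.1 for $\ell=\lfloor\log(1/\varepsilon)/(2C_0m)\rfloor$. For the second, take $\ell=2$, which allows $\log(1/\varepsilon)=O(m^2)$. □

**5.2. Descent methods.** A descent method generates points with $y_{n+1}\in A\cap(y_n-K(y_n))$. Algorithm 1 of [3], with search directions in $K(y_n)$, is of this type. The next bound holds even if the whole instance is known.

**Proposition 5.5.** *Let $m=3$ and $0<\varepsilon<1/192$. There are a trade-off instance and a point $y_0\in A$ such that, for every descent method started at $y_0$, no $y_n$ with $n\le1/(256\varepsilon)$ is $\varepsilon$-minimal.*

*Proof.* Let $A$ be the unit disc in $r^\perp$, and let $Q$ be the rotation of $r^\perp$ by a right angle. Put $\delta=\sqrt{48\varepsilon}<1/2$ and

$$f(u)=\tfrac12\|u\|^2,\qquad k(u)=Qu+\delta u-\beta(u)r,\qquad\beta(u)=\tfrac\delta6\big(\|u\|^2-\tfrac18\big).$$

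Then $\langle g,k\rangle=\delta/8>0$.

Let $u\in A$ with $\|u\|\ge1/2$, so that $\delta/48\le\beta(u)\le\delta/6$. The point $z=u-\delta(Qu+\delta u)$ satisfies $\|z\|\le\|u\|$, and

$$u-z-\varepsilon r=\delta k(u)+(\delta\beta(u)-\varepsilon)r\in K(u).$$

Hence $u$ is not $\varepsilon$-minimal.

Consider a step $u'=u-tk(u)-p\in A$ with $t\ge0$ and $p\in\mathbb R^3_+$. Then $\langle p,r\rangle=t\beta(u)$, so $\|p\|\le\sqrt3\,t\beta(u)\le t\delta\|u\|$. Taking components in $r^\perp$, we get

$$\|u'\|\ge\big(\sqrt{1+t^2}-2t\delta\big)\|u\|\ge\sqrt{1-4\delta^2}\,\|u\|,$$

where the last step is the Cauchy–Schwarz inequality. If $\|y_0\|=1$, induction gives $\|y_n\|^2\ge1-192n\varepsilon\ge1/4$ for $n\le1/(256\varepsilon)$. □

**5.3. Nondominated points.** In a trade-off instance, the minimizer $y^*$ of $\varphi$ over $A$ is $\varepsilon$-nondominated for every $\varepsilon>0$, because $\langle g(z),y^*-z\rangle\le0$ on $A$. Nevertheless, Theorem 4.1 has no analogue for this solution concept.

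**Proposition 5.6.** *Let $0<\varepsilon\le1/(1024m)$. A randomized algorithm that finds an $\varepsilon$-nondominated point of every trade-off instance with probability at least $1/2$ needs at least $\frac14(256m\varepsilon)^{-(m-1)}$ cone queries in the worst case.*

*Proof.* Let $A$ be the unit ball of $r^\perp$, let $a$ be uniformly distributed in $\frac12A$, and put $\rho=64m\varepsilon\le1/16$. Define $f(u)=\frac12\|u-a\|^2$ and

$$\beta(u)=\max\Big\{0,\,1-4\Big|\frac{\|u-a\|}\rho-1\Big|\Big\},\qquad k(u)=\beta(u)\Big(\frac{u-a}\rho-\frac\rho{4m}r\Big)+(1-\beta(u))r.$$

Where $\beta>0$ we have $\|u-a\|^2/\rho-\rho/2>0$. Hence $\langle g,k\rangle>0$ on $A$.

Let $y\in A$ with $\|y-a\|\ge1/8$. Put $z=a+\rho(y-a)/\|y-a\|$ and $t=\|y-a\|-\rho\ge1/16$. Then

$$y-z-\varepsilon r=tk(z)+\Big(\frac{t\rho}{4m}-\varepsilon\Big)r\in K(z).$$

So every $\varepsilon$-nondominated point lies within $1/8$ of $a$. On the other hand, $K(u)=\mathbb R^m_+$ for $u\in A\setminus B[a,2\rho]$.

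Fix the random choices of an algorithm making at most $n$ queries, and run it with all replies equal to $\mathbb R^m_+$. On the true instance it can succeed only if $a$ is within $2\rho$ of a query of this run or within $1/8$ of its output. This has probability at most $n(4\rho)^d+4^{-d}$, and the assertion follows. □

## 6. Conclusions

When a variable domination structure gives partial information on an unknown regular preference, approximately minimal points of a compact convex set can be computed with polylogarithmically many queries in fixed dimension. Each additional criterion costs exactly one factor $\log(1/\varepsilon)$. Neither continuity of the cones nor a common pointed cone is needed. Descent methods do not attain this bound, and it does not extend to nondominated points.

Two questions remain open. The nets in Algorithms 1 and 2 make $C(m,\kappa)$ too large for practical use, and its true size is unknown. Also, our bound is not uniform over value functions that are convex but not strongly convex. We do not know whether a polylogarithmic bound holds for that class when $m\ge3$.
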